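\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\EE}{\mathcal E}
\newcommand{\MM}{\mathcal M}
\newcommand{\NN}{\mathcal N}
\newcommand{\DD}{\mathcal D}
\newcommand{\II}{\mathrm{II}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rank}{rank}

\title{When K-Flats Learns the Tangent Bundle:\\ A Phase Transition and a Zador Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The k-flats algorithm is usually pictured as approximating a $d$-manifold by $k$ of its tangent spaces. We determine when this picture is correct. For almost every $C^{2,\alpha}$ manifold in $\R^D$, with $\alpha$ small, there is a transition at $D=3d/2$. Above it, the flats computed from samples recover the tangent spaces, and the optimal reconstruction error is asymptotic to $Zk^{-4/d}$, where $Z>0$ is an integral depending on the density and the second fundamental form. Below it, the optimal error has order $k^{-2/(D-d)}$, and the flats cross the manifold at angles that do not tend to zero. We also give pointwise curvature conditions under which each conclusion holds for a given $C^2$ manifold.
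\end{abstract}

\section{Introduction}

A union of affine spaces is one of the simplest models for data on a low-dimensional manifold. The k-flats algorithm \cite{BM} fits such a model by least squares, as k-means fits a finite set. For k-means, the limit of large $k$ is well understood. The theorem of Zador \cite{Zador,GL}, extended to manifolds by Gruber \cite{Gruber}, gives the exact asymptotics of the optimal error.

Canas, Poggio and Rosasco \cite{CPR} began the corresponding theory for k-flats. By placing tangent spaces at the points of an optimal quantizer, they bounded the approximation error by a curvature integral times $k^{-4/d}$. They suggested that k-flats resembles approximation by the tangent bundle, and presented their bound as a partial answer to this question. An upper bound leaves open whether the rate is the true one, what replaces Zador's formula, and whether the algorithm actually chooses tangent flats.

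Later work has bounded the statistical error of k-flats \cite{FMN,BLST}, or has studied estimators that are local by construction, such as multiscale PCA \cite{ACM,MMS} and local polynomials \cite{AL}. Karygianni and Frossard \cite{KF} observed numerically that unconstrained flats can be badly aligned with a manifold. We know of no matching lower bound for k-flats on general manifolds, and of no theorem on the directions of its flats. The difficulty is that a flat is unbounded, so it can serve points far from one another.

We show that the answers depend on the ambient dimension $D$, which does not enter the rate of \cite{CPR}. If $D>3d/2$, then on a generic manifold the flats become local without being constrained to do so. This yields tangent space recovery and a Zador formula. If $D<3d/2$, then flats that cut across the manifold are better by a power of $k$, and the algorithm uses them.

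Section~\ref{sec:set} fixes the setting, Section~\ref{sec:rec} describes the two competing constructions, and Section~\ref{sec:main} states the results. All proofs are in the appendices.

\section{Learning Manifolds with Flats}\label{sec:set}

Let $\MM\subset\R^D$ be a compact $d$-manifold without boundary, with codimension $c=D-d\ge1$ and volume measure $\mu$. We observe independent samples $x_1,\dots,x_n$ from a probability measure $\rho$ on $\MM$.

\subsection{Reconstruction Error and Angles}

A \emph{flat} is a $d$-dimensional affine subspace, and $\mathcal F_k$ is the class of unions of at most $k$ flats. Put
\[
\EE_\rho(F)=\int\dist^2(x,F)\,d\rho(x),\qquad
\EE_n(F)=\frac1n\sum_{i=1}^n\dist^2(x_i,F),\qquad
\EE_k^*=\inf_{F\in\mathcal F_k}\EE_\rho(F).
\]
Fix $\Lambda\ge1$. A \emph{k-flats solution} is any measurable choice of $F_{n,k}\in\mathcal F_k$ with $\EE_n(F_{n,k})\le\Lambda\inf_{\mathcal F_k}\EE_n$. It is \emph{exact} if $\Lambda=1$.

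For a flat $H$, let $a(x,H)\in[0,1]$ be the sine of the largest principal angle between $H$ and $T_x\MM$. For $F\in\mathcal F_k$, let $a(x,F)=a(x,H)$, where $H$ is the flat of $F$ nearest to $x$. Ties are broken in any measurable way.

\subsection{Generic Manifolds}

We use ``almost every'' in the sense of prevalence, following \cite{HSY}. Let $\MM_0$ be a compact smooth $d$-manifold. A property holds for \emph{almost every} $C^{2,\alpha}$ embedding if there is a random element $\zeta$ of $C^{2,\alpha}(\MM_0,\R^D)$, with compactly supported law, such that for \emph{every} $f_0$ in this space, almost surely $f_0+\zeta$ either has the property or is not an embedding. Our $\zeta$ can be taken arbitrarily small. Hence the results apply to a small random perturbation of any given $C^{2,\alpha}$ manifold.

\section{Reconstruction Properties of k-Flats}\label{sec:rec}

There are two natural ways to place $k$ flats. Tangent flats at the points of a net give error $O(k^{-4/d})$, as in \cite{CPR}. Parallel flats through a grid in a fixed $c$-dimensional subspace give error $O(k^{-2/c})$. Thus, for every $C^2$ manifold,
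\begin{equation}\label{eq:upper}
\EE_k^*\le C\min\{k^{-4/d},\,k^{-2/c}\}.
\end{equation}
The exponents agree when $2c=d$, that is, when $D=3d/2$. The second construction ignores the geometry, but it can be exactly optimal.

\begin{ex}
Let $\rho$ be uniform on the unit sphere in $\R^3$. By Archimedes' theorem, the points within distance $t$ of a plane have probability at most $t$. Therefore $\EE_k^*\ge\int_0^{1/k}2t(1-kt)\,dt=1/(3k^2)$. Equality is attained by $k$ equally spaced parallel planes.
\end{ex}

A tangent flat is typically within $\eps$ of a part of $\MM$ of volume $\eps^{d/2}$, and a transversal flat of a part of volume $\eps^c$. Between these are flats that are tangent in some directions only. They may beat both constructions.

\begin{ex}\label{ex:bad}
Let $\rho$ be supported on a bounded piece of the graph $(z_1,z_2)=(y_1y_2,|y|^2)$, $y\in\R^3$. Here $d=3$ and $c=2$, so \eqref{eq:upper} gives $k^{-4/3}$. But the graph is covered by the one-parameter family of flats $\{y_1=s,\ z_1=sy_2\}$, so $\EE_k^*=O(k^{-2})$.
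\end{ex}

A lower bound therefore needs some genericity, and it must control all flats at once.

\section{Main Results}\label{sec:main}

\noindent{\bf Contributions}.
\begin{enumerate}
\item[(i)] We find the exponent of the approximation error for almost every manifold, in every dimension and codimension. Above the threshold we find its exact asymptotics.
\item[(ii)] We prove that k-flats recovers tangent spaces above the threshold and fails to do so below it.
\item[(iii)] We give curvature conditions that guarantee these conclusions for a given manifold.
\end{enumerate}

\begin{ass}\label{ass}
$\MM$ is of class $C^2$, and $\rho$ has a continuous density $p$ with respect to $\mu$.
\end{ass}

The role of Zador's constant is played by a function of the second fundamental form $\II_x$. For a symmetric bilinear map $Q:\R^d\times\R^d\to\R^c$, define
\[
e_m(Q)=\inf\int_I\min_{1\le i\le m}\big|\tfrac12Q(y,y)-\ell_i(y)\big|^2dy,
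\qquad
\theta(Q)=\inf_{m\ge1}m^{4/d}e_m(Q).
\]
The first infimum is over unit cubes $I\subset\R^d$ of any orientation and affine maps $\ell_i:\R^d\to\R^c$. Set
\[
Z=\Big\{\int_\MM\big[p(x)\,\theta(\II_x)\big]^{d/(d+4)}d\mu(x)\Big\}^{(d+4)/d}.
\]

\subsection{The Phase Transition}

In the statements about angles, $k=k_n$ is any sequence with $k\to\infty$ and $k\log n/n\to0$, and $x\sim\rho$ is independent of the sample.

\begin{theorem}\label{th:main}
Let $0<\alpha<\min\{1,2/d\}$. For almost every $C^{2,\alpha}$ embedding of $\MM_0$ in $\R^D$, and every $\rho$ on its image satisfying Assumption~\ref{ass}, the following hold.
\begin{enumerate}
\item[(a)] If $D>3d/2$, then $0<Z<\infty$,
\[
\lim_{k\to\infty}k^{4/d}\EE_k^*=Z,
\qquad
\lim_{R\to\infty}\limsup_{n\to\infty}\PP\big[a(x,F_{n,k})>Rk^{-1/d}\big]=0 .
\]
\item[(b)] If $D<3d/2$, then
\[
\EE_k^*=\Theta(k^{-2/c}),
\qquad
\lim_{\tau\to0}\limsup_{n\to\infty}\PP\big[a(x,F_{n,k})\le\tau\big]=0 .
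\]
\item[(c)] If $D=3d/2$, then $k^{-4/d}(\log k)^{-C}\le\EE_k^*\le Ck^{-4/d}$ for some $C$ and all large $k$.
\end{enumerate}
\end{theorem}

\begin{rem}
With $k=\lfloor n/\log^2n\rfloor$, part (a) recovers tangent spaces at the rate $n^{-1/d}$ up to logarithms. This is the exponent of the minimax rate for $C^2$ manifolds \cite{AL}, although our statement concerns a fixed manifold and holds in probability.
\end{rem}

\begin{corollary}\label{cor}
If $F_{n,k}$ is exact and $k\log n/n=o(\EE_k^*)$, then $\EE_\rho(F_{n,k})/\EE_k^*\to1$ in mean. In particular, in case (a), $k^{4/d}\EE_\rho(F_{n,k})\to Z$ whenever $k\to\infty$ and $k^{1+4/d}\log n=o(n)$.
\end{corollary}

This range includes the choice $k\asymp n^{d/(2d+8)}$ made in \cite{CPR}.

\subsection{Curvature Criteria}

Let $Q:V\times V\to Y$ be symmetric and bilinear. Put $\ker Q=\{v:Q(v,\cdot)=0\}$ and $\rank Q=\dim V-\dim\ker Q$. A \emph{section of order $r$} of $Q$ is obtained by restricting $Q$ to a subspace of codimension $r$ in $V$, and taking its values modulo an $r$-dimensional subspace of $Y$. Consider two conditions at a point $x\in\MM$.
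\begin{enumerate}
\item[(C1)] $\ker\II_x=0$, and every section of $\II_x$ of order $r\ge1$ has rank greater than $d-2r$.
\item[(C2)] For every normal vector $\omega\ne0$, the form $\langle\omega,\II_x\rangle$ has rank greater than $2c$.
\end{enumerate}
A section of order $c$ has rank zero, so (C1) forces $2c>d$. Clearly (C2) forces $2c<d$.

\begin{theorem}\label{th:curv}
Under Assumption~\ref{ass}, if (C1) holds $\mu$-almost everywhere, then the conclusions of Theorem~\ref{th:main}(a) hold. If (C2) holds $\mu$-almost everywhere, then those of Theorem~\ref{th:main}(b) hold.
\end{theorem}

\begin{proposition}\label{pr:gen}
Condition (C1) holds if $d\ne2$ and $\II_x$ is injective on symmetric tensors. It holds for Lebesgue-almost every bilinear map if $d\ge3$ and $c\ge d/2+5$. Condition (C2) holds for almost every bilinear map if $d\ge2c+\sqrt{2c}$.
\end{proposition}

\begin{rem}
The image of any manifold of dimension $d\ne2$ under the feature map $x\mapsto(x,x\otimes x)$ satisfies (C1), since quadratic polynomials realize all $2$-jets on it. A hypersurface with three nonzero principal curvatures satisfies (C2). Its error has order $k^{-2}$ in every dimension $d\ge3$, so the hypersurface bound of \cite{CPR} is not sharp for it.
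\end{rem}

\subsection{Discussion}

Below the threshold, a small reconstruction error is no evidence that the geometry has been learned. Every constant-factor solution then has the wrong directions at most points. Above the threshold, the objective alone enforces the locality that other methods impose by design.

Several tools come from elsewhere. The allocation of flats among cells follows the proof of Zador's theorem \cite{GL,Gruber}. Lemma~\ref{lem:rand} adapts the spatially independent martingales of Shmerkin and Suomala \cite{SS}. Integrals of negative powers of $\det\langle\omega,Q\rangle$ appear in Mockenhaupt's work on Fourier restriction \cite{Mock}, and rank conditions like (C2) go back to Birch \cite{Birch}. Lemma~\ref{lem:sub} uses the parabolic rescaling that is standard in harmonic analysis.

Some questions remain open. The proof of Theorem~\ref{th:main} uses perturbations at all scales, and does not give prevalence in $C^\infty$. For smooth manifolds, Proposition~\ref{pr:gen} leaves out surfaces and a window of codimensions around $d/2$. We have no closed form for $\theta$, no limit constant in case (b), and no statement on angles in case (c). We also say nothing about poor local minima of Lloyd-type iterations.

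\begin{thebibliography}{99}\small
\bibitem{AL} E.~Aamari and C.~Levrard. Non-asymptotic rates for manifold, tangent space and curvature estimation. \emph{Ann. Statist.}, 47:177--204, 2019.
\bibitem{ACM} W.~K. Allard, G.~Chen, and M.~Maggioni. Multi-scale geometric methods for data sets II. \emph{Appl. Comput. Harmon. Anal.}, 32, 2012.
\bibitem{Birch} B.~J. Birch. Forms in many variables. \emph{Proc. Roy. Soc. London A}, 265, 1962.
\bibitem{BBL} S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.}, 9, 2005.
\bibitem{BM} P.~S. Bradley and O.~L. Mangasarian. k-plane clustering. \emph{J. Global Optim.}, 16:23--32, 2000.
\bibitem{BLST} M.~S. Bucarelli, M.~F. Larsen, C.~Schwiegelshohn, and M.~B. Toftrup. On generalization bounds for projective clustering. In \emph{NeurIPS}, 2023.
\bibitem{CPR} G.~D. Canas, T.~Poggio, and L.~Rosasco. Learning manifolds with k-means and k-flats. In \emph{NIPS}, 2012. arXiv:1209.1121.
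\bibitem{FMN} C.~Fefferman, S.~Mitter, and H.~Narayanan. Testing the manifold hypothesis. \emph{J. Amer. Math. Soc.}, 29, 2016.
\bibitem{GL} S.~Graf and H.~Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Springer, 2000.
\bibitem{Gruber} P.~M. Gruber. Optimum quantization and its applications. \emph{Adv. Math.}, 186, 2004.
\bibitem{HSY} B.~R. Hunt, T.~Sauer, and J.~A. Yorke. Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bull. Amer. Math. Soc.}, 27, 1992.
\bibitem{KF} S.~Karygianni and P.~Frossard. Tangent-based manifold approximation with locally linear models. arXiv:1211.1893.
\bibitem{MMS} M.~Maggioni, S.~Minsker, and N.~Strawn. Multiscale dictionary learning: non-asymptotic bounds and robustness. \emph{J. Mach. Learn. Res.}, 17, 2016.
\bibitem{Mock} G.~Mockenhaupt. \emph{Bounds in Lebesgue spaces of oscillatory integral operators}. Habilitation thesis, Siegen, 1996.
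\bibitem{SS} P.~Shmerkin and V.~Suomala. Spatially independent martingales, intersections, and applications. \emph{Mem. Amer. Math. Soc.}, 251, 2018. arXiv:1409.6707.
\bibitem{Zador} P.~L. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. \emph{IEEE Trans. Inform. Theory}, 28, 1982.
\end{thebibliography}

\appendix

\section{Methodology}\label{app:meth}

We reduce both theorems to estimates on the volume of $\MM$ near a single flat. Constants $C$ may depend on $\MM$, $\rho$ and a chosen neighborhood, but never on the flats or the scales. Lebesgue measure is written $|\cdot|$.

\medskip\noindent{\bf Local coordinates}.
Near $x_0$, write $\MM$ as the graph of a map $\varphi$ over $T_{x_0}\MM$, so that $\nabla^2\varphi(0)=\II_{x_0}$. Let $\NN$ be a small open neighborhood of the tangent flat at $x_0$ in the space of flats. Each $H\in\NN$ is the graph of an affine map $\ell$. For $x=(y,\varphi(y))$ near $x_0$ and $g=\varphi-\ell$,
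\begin{equation}\label{eq:near}
\dist(x,H)\asymp|g(y)|,\qquad a(x,H)\asymp|\nabla g(y)| .
\end{equation}
Given $\NN$, there are a neighborhood $U$ of $x_0$ and $\tau_0>0$ such that
\begin{equation}\label{eq:far}
\max\{\dist(x,H),\,a(x,H)\}\ge\tau_0\qquad(x\in U,\ H\notin\NN).
\end{equation}
If $\ker\II_{x_0}=0$, then $x\mapsto T_x\MM$ is bi-Lipschitz on a small $U$. Hence, for all $H$ and $\tau$,
\begin{equation}\label{eq:diam}
\diam\{x\in U:a(x,H)\le\tau\}\le C\tau .
\end{equation}

\noindent{\bf Volume conditions}.
We say that (V1), respectively (V2), holds at $x_0$ if $\ker\II_{x_0}=0$ and there are a neighborhood $U$ and constants $C,\gamma>0$ such that, for all flats $H$ and all $0<\eps\le\tau^2\le1$,
\begin{align}
\mu\{x\in U:\dist(x,H)\le\eps,\ a(x,H)\ge\tau\}&\le C\eps^{d/2}(\eps/\tau^2)^\gamma,\tag{V1}\\
\mu\{x\in U:\dist(x,H)\le\eps,\ a(x,H)\le\tau\}&\le C\eps^{c}\tau^\gamma.\tag{V2}
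\end{align}
It suffices to check these inequalities for small $\eps$.

\begin{proposition}\label{pr:red}
If (V1) holds almost everywhere, then so do the conclusions of Theorem~\ref{th:main}(a). If (V2) holds almost everywhere, then so do those of Theorem~\ref{th:main}(b).
\end{proposition}

This is proved in Appendix~\ref{app:zador}. Appendices~\ref{app:curv} and~\ref{app:gen} verify its hypotheses.

\medskip\noindent{\bf Approximation error}.
A union bound shows that
\begin{equation}\label{eq:lower}
k\sup_H\rho\{x\in U:\dist(x,H)\le\eps\}\le\tfrac12\rho(U)
\quad\Longrightarrow\quad
\EE_k^*\ge\tfrac12\rho(U)\eps^2 .
\end{equation}

\noindent{\bf Statistical error}.
Let $\rho_n$ be the empirical measure. We use the Vapnik--Chervonenkis relative deviation inequality \cite[Theorem 5.1]{BBL}. For a class of sets with shatter coefficient $\mathbb S$, with probability at least $1-\delta$ all its members satisfy
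\[
\rho(S)-\rho_n(S)\le2\sqrt{\rho(S)\log(4\mathbb S(2n)/\delta)/n}.
\]
Each set $S=\{\dist(\cdot,F)>t\}$, $F\in\mathcal F_k$, is defined by $k$ quadratic inequalities, so $\log\mathbb S(2n)\le Ck\log n$. With probability at least $1-1/n$, all these sets therefore satisfy
\begin{equation}\label{eq:vc}
\rho(S)\le\rho_n(S)+\sqrt{\rho(S)\Delta},\qquad\Delta=Ck\log n/n .
\end{equation}
Also $\E\,\EE_n(F_{n,k})\le\Lambda\EE_k^*$. By Markov's inequality, for every $\eps>0$,
\begin{equation}\label{eq:tight}
\PP[\dist(x,F_{n,k})>\eps]\le\Lambda\EE_k^*/\eps^2+\sqrt\Delta+1/n .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor}]
An exact solution is within $\diam\MM$ of some sample, hence within $2\diam\MM$ of every point of $\MM$. For $0<\eta<1$, \eqref{eq:vc} gives $(1-\eta)\rho(S)\le\rho_n(S)+\Delta/\eta$. Integrating against $2t\,dt$ and taking expectations,
\[
(1-\eta)\,\E\,\EE_\rho(F_{n,k})\le\EE_k^*+C\Delta/\eta .
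\]
Since $\EE_\rho(F_{n,k})\ge\EE_k^*$ and $\eta$ is arbitrary, the claim follows.
\end{proof}

\section{The Zador Formula and the Angles}\label{app:zador}

Throughout this appendix $h=k^{-1/d}$.

\subsection{Localization}

\begin{lemma}\label{lem:loc}
Assume (V1) almost everywhere, and let $T,\beta>0$. There is $R$ such that the following holds for all large $k$. For any flats $H_1,\dots,H_k$ there are points $z_1,\dots,z_k\in\MM$ and a set $B$ with $\mu(B)\le\beta$ such that
\[
x\in\MM\setminus B,\ \ \dist(x,H_i)\le Th^2
\quad\Longrightarrow\quad
a(x,H_i)\le Rh,\ \ |x-z_i|\le Rh .
\]
\end{lemma}

\begin{proof}
Let $\Gamma(x)=x+T_x\MM$, on the open set where $\ker\II_x=0$. We first show that $\Gamma$ is injective outside a null set. In graph coordinates, $\Gamma(y)$ is the affine map $z\mapsto\varphi(y)+\nabla\varphi(y)(z-y)$. Its derivative in the direction $v$ is $z\mapsto\nabla^2\varphi(y)(v,z-y)$. So $\Gamma$ is a $C^1$ immersion, and the affine maps in the range of its derivative have $y$ as their only common zero.

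Consequently, if $x\ne x'$ and $\Gamma(x)=\Gamma(x')$, the two local sheets of the image have different tangent spaces there. Two $d$-dimensional $C^1$ submanifolds whose tangent spaces differ at every common point meet in a set of zero $d$-volume. Taking countably many pairs of disjoint small open sets proves the claim.

Choose a compact set $G$ with $\mu(\MM\setminus G)\le\beta/2$, on which (V1) holds and $\Gamma$ is injective. Cover it by finitely many neighborhoods satisfying (V1) and \eqref{eq:diam}. Consider the points $x\in G$ with $\dist(x,H_i)\le Th^2$ and $a(x,H_i)\ge R'h$ for some $i$. They have volume at most
\[
Ck(Th^2)^{d/2}(T/R'^2)^\gamma=CT^{d/2}(T/R'^2)^\gamma ,
\]
which is below $\beta/2$ for large $R'$. Let $B$ consist of these points and $\MM\setminus G$.

If $x,x'\notin B$ are both within $Th^2$ of $H_i$, then $\Gamma(x)$ and $\Gamma(x')$ are $O(h)$ apart. The inverse of $\Gamma|_G$ is uniformly continuous. So for large $k$ the two points lie in one neighborhood of the cover, and \eqref{eq:diam} gives $|x-x'|\le CR'h$. Let $z_i$ be any such point, or an arbitrary point if there is none.
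\end{proof}

\subsection{Upper Bound}

Translating a cube changes $\frac12Q(y,y)$ by an affine map, and dilating it by $s$ multiplies $\frac12Q(y,y)$ by $s^2$. Taylor's formula and Minkowski's inequality then give the following fact.
\begin{quote}
$(*)$ Let $|\nabla^2\varphi-Q|\le\eta$ on a cube of side $s$. The least root mean square of $s^{-2}\min_{i\le m}|\varphi-\ell_i|$ on this cube is within $C\eta$ of the least root mean square of $\min_{i\le m}|\frac12Q(y,y)-\ell_i|$ on a parallel unit cube. Here $C$ depends only on $d$.
\end{quote}
In particular $\theta_m(x)=m^{4/d}e_m(\II_x)$ is continuous in $x$. Subdividing a cube gives $e_{mj^d}\le j^{-4}e_m$, and $e_m$ is nonincreasing in $m$. Hence the functions $\theta_m$ are uniformly bounded and converge pointwise to $\theta(\II_x)$. Thus $Z<\infty$.

\begin{lemma}\label{lem:up}
Under Assumption~\ref{ass}, $\limsup_k k^{4/d}\EE_k^*\le Z$.
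\end{lemma}

\begin{proof}
Fix $m$ and a continuous positive probability density $\lambda$ on $\MM$. Split $\MM$ into small pieces with null boundaries. Write the $i$-th piece as a graph over the tangent space at one of its points $q_i$. Cover its projection by a grid of cubes of side $s_i=(m/(k\lambda(q_i)))^{1/d}$, oriented almost optimally for $e_m(\II_{q_i})$. On each cube use $m$ almost optimal affine maps.

The distance to a graph is at most the vertical distance. Let $k\to\infty$, and then let the pieces shrink. We use $(1+o(1))k$ flats, and by $(*)$ their error is at most
\[
k^{-4/d}\Big(\int p\,\theta_m\lambda^{-4/d}d\mu+o(1)\Big).
\]
Take $\lambda$ proportional to $(p\theta_m+1/m)^{d/(d+4)}$. The integral is then at most $\{\int(p\theta_m+1/m)^{d/(d+4)}d\mu\}^{(d+4)/d}$, which tends to $Z$ as $m\to\infty$.
\end{proof}

\subsection{Lower Bound}

\begin{lemma}\label{lem:low}
If (V1) holds almost everywhere, then $\liminf_k k^{4/d}\EE_k^*\ge Z$.
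\end{lemma}

\begin{proof}
Fix $0<\eta<1$ and put $T=C_0\eta^{-2}$, where $C_0$ is a large constant depending on $\MM$. Take $R$ from Lemma~\ref{lem:loc} with $\beta=\eta/T^2$, and fix $L\ge\max\{RT^2,1\}/\eta$. Let $F=H_1\cup\dots\cup H_k$, with $B$ and $z_i$ as in that lemma. All $o(1)$ terms below refer to $k\to\infty$ and are uniform in $F$.

Cover all but $o(1)$ of $\MM$ by disjoint \emph{cells}, each the graph of a map $\varphi$ over a cube of side $Lh$, with $|\nabla\varphi|=o(1)$. To do so, use grids on the pieces of a partition whose mesh tends to zero slowly enough.

For a cell $V$, let $m_V$ be the number of indices $i$ with $z_i\in V$. Take those of the corresponding flats that are graphs over the plane of the cube. Add $m_0=\lceil\eta L\rceil^d\le(2\eta L)^d$ tangent flats on a regular grid in the cube. Let $\phi(x)$ be the least vertical distance from $x\in V$ to these flats. The grid has spacing at most $h/\eta$, so $\phi\le Th^2$.

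Suppose that $x\in V\setminus B$ is farther than $Rh$ from $\MM\setminus V$. Then $\phi(x)\le(1+o(1))\dist(x,F)$. This is trivial if $\dist(x,F)>Th^2$. Otherwise the nearest flat $H_i$ has $z_i\in V$ and slope $o(1)$, by Lemma~\ref{lem:loc}. The remaining points of the cells have volume at most $\beta+CR/L\le C\eta/T^2$. Writing $\MM'$ for the union of the cells, we get
\begin{equation}\label{eq:l1}
\int_{\MM'}p\,\phi^2d\mu\le(1+o(1))\EE_\rho(F)+C\eta h^4 .
\end{equation}

Set $\lambda=(m_V+m_0)/L^d$ on $V$. For every $x\in V$, the Hessian of $\varphi$ on the cube is within $o(1)$ of an isometric copy of $\II_x$. By $(*)$ and the definition of $\theta$, the mean of $\phi^2$ over the cube is at least
\[
(Lh)^4\big(e_{m_V+m_0}(\II_x)-o(1)\big)\ge h^4\big(\theta(\II_x)\lambda^{-4/d}-o(1)\big).
\]
Average this over $x\in V$ with weight $p$. Since $p$ is uniformly continuous and $\phi\le Th^2$,
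\begin{equation}\label{eq:l2}
h^{-4}\int_{\MM'}p\,\phi^2d\mu\ge\int_{\MM'}p\,\theta(\II)\lambda^{-4/d}d\mu-o(1).
\end{equation}
We have $\int_{\MM'}\lambda\,d\mu\le1+C\eta^d+o(1)$. By H\"older's inequality, the right side of \eqref{eq:l2} is therefore at least $Z(1+C\eta^d)^{-4/d}-o(1)$. Combine this with \eqref{eq:l1} and let $\eta\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:red}}

Assume (V1). Lemmas~\ref{lem:up} and~\ref{lem:low} give the limit $Z$. Take a point at which (V1) holds and $p>0$. By \eqref{eq:diam} and (V1) with $\tau=\sqrt\eps$, every flat is within $\eps$ of a part of $U$ of volume at most $C\eps^{d/2}$. So \eqref{eq:lower} gives $Z>0$. For the angles, Lemma~\ref{lem:loc}, \eqref{eq:upper} and \eqref{eq:tight} give
\[
\limsup_n\PP[a(x,F_{n,k})>Rh]\le C\Lambda/T^2+\beta\max p ,
\]
where $T$ and $\beta$ are arbitrary and $R=R(T,\beta)$.

Assume (V2). Taking $\tau=1$ in (V2) and using \eqref{eq:lower} and \eqref{eq:upper} gives $\EE_k^*=\Theta(k^{-2/c})$. Choose a compact set $G$ with $\rho(G)\ge1-\beta$ on which (V2) holds, and cover it by finitely many of the neighborhoods. With $\eps=Tk^{-1/c}$, a union bound over the flats and \eqref{eq:tight} give
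\[
\limsup_n\PP[a(x,F_{n,k})\le\tau]\le C\Lambda/T^2+\beta+C_GT^c\tau^\gamma .
\]
Let $\tau\to0$, and then $T\to\infty$ and $\beta\to0$. \qed

\section{Curvature Criteria}\label{app:curv}

\subsection{A Stable Sublevel Set Estimate}

Give $C^2(\R^m,\R^w)$ the topology of $C^2$ convergence on compact sets. Say that $g_0$ \emph{has exponent $s$ at $y_0$} if there are a ball $B$ around $y_0$ and a constant $C$ such that
\[
|\{y\in B:|g(y)|\le\delta\}|\le C\delta^s
\]
for all $0<\delta\le1$ and all $g$ in a neighborhood of $g_0$. A cutoff shows that this depends only on the germ of $g_0$. It holds for every $s$ if $g_0(y_0)\ne0$, and always if $s\le0$.

The \emph{reduced Hessian} of $g_0$ at $y_0$ is $\nabla^2g_0(y_0)$, restricted to the kernel of $\nabla g_0(y_0)$ and taken modulo the range of $\nabla g_0(y_0)$. Call a symmetric bilinear map into $\R^w$ \emph{$s$-curved} if each of its sections of order $r<w$ satisfies $r+\frac12\rank>s$. Sections of sections are sections, and their orders add. So a section of order $r$ of an $s$-curved map is $(s-r)$-curved.

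\begin{lemma}\label{lem:sub}
Let $g_0\in C^2(\R^m,\R^w)$ with $g_0(0)=0$, and let $s\le w$.
\begin{enumerate}
\item[(i)] If $\nabla g_0(0)$ has rank $r$ and the reduced Hessian is $(s-r)$-curved, then $g_0$ has exponent $s$ at $0$.
\item[(ii)] Suppose that $\nabla g_0(0)=0$, that $Q=\nabla^2g_0(0)$ has trivial kernel, and that each section of $Q$ of order $r\ge1$ is $(s-r)$-curved. Then there is a ball $B$ around $0$ such that, for all $g$ near $g_0$ and $0<\delta\le\tau^2$,
\[
|\{y\in B:|g|\le\delta,\ \tau\le|\nabla g|\le2\tau\}|\le C\tau^{m-2s}\delta^s .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $w$. The case $w=0$ is trivial.

\emph{Step 1: part (i) for $r\ge1$.} Choose linear coordinates $y=(u,v)$ and $g=(g',g'')$, with $u,g'\in\R^r$, in which $\nabla g_0(0)(u,v)=(u,0)$. For $g$ near $g_0$, the map $(u,v)\mapsto(g'(u,v),v)$ is a diffeomorphism on a fixed neighborhood of $0$, with Jacobian near $1$. Write its inverse as $(z,v)\mapsto(u_g(z,v),v)$.

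The maps $v\mapsto g''(u_g(z,v),v)$ depend continuously in $C^2$ on $(g,z)$. At $(g_0,0)$, this map vanishes to first order at $0$, and its Hessian is the reduced Hessian of $g_0$. By induction it has exponent $s-r$. Integrating over $|z|\le C\delta$ gives exponent $s$ for $g_0$.

\emph{Step 2: part (ii).} Since $\ker Q=0$, we have $|y-y'|\le C|\nabla g(y)-\nabla g(y')|$ on a small ball $B$, for all $g$ near $g_0$. Suppose that the set in (ii) contains a point $y_\tau$, and put
\[
g_\tau(y)=\tau^{-2}g(y_\tau+\tau y).
\]
The rescaled set lies in a fixed closed ball $B'$. By shrinking $B$ and the neighborhood of $g_0$, we force $y_\tau$ and $\tau$ to be small. Then $g_\tau$ is as close as we wish to a member of the compact family
\[
\mathcal G=\{\tfrac12Q(y,y)+Ay+b:\ |A|\le2,\ |b|\le1\}.
\]
Consider the compact set of pairs $(g_1,y_1)\in\mathcal G\times B'$ with $|\nabla g_1(y_1)|\ge\frac12$. For each pair, the reduced Hessian is a section of $Q$ of order $r\ge1$. So $g_1$ has exponent $s$ at $y_1$, either by Step 1 or because $g_1(y_1)\neq0$. A finite subcover gives
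\[
|\{y\in B':|g_\tau|\le\delta/\tau^2,\ |\nabla g_\tau|\ge1\}|\le C(\delta/\tau^2)^s .
\]
Multiplying by $\tau^m$ proves (ii).

\emph{Step 3: part (i) for $r=0$.} Let $Q=\nabla^2g_0(0)$ and $\R^m=V\oplus\ker Q$. A section of $Q|_V$ on a subspace $K$ has the same order and rank as the corresponding section of $Q$ on $K\oplus\ker Q$. So $Q|_V$ is $s$-curved. By Fubini's theorem over slices parallel to $V$, we may assume $\ker Q=0$. The section of order zero then gives $m>2s$. The set $\{y\in B:|\nabla g|\le\sqrt\delta\}$ has measure at most $C\delta^{m/2}\le C\delta^s$. For the rest, sum (ii) over dyadic $\tau$ between $\sqrt\delta$ and $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:curv}}

Fix a point $x_0$ satisfying (C1) or (C2). In either case $\ker\II_{x_0}=0$. Put $s=d/2+1/4$ under (C1), and $s=c$ under (C2). Then $s\le c$, and each section of $\II_{x_0}$ of order $r\ge1$ is $(s-r)$-curved. Under (C1) this holds because ranks are integers. Under (C2), a section of order $r<c$ has a component that is the restriction of some $\langle\omega,\II_{x_0}\rangle$, $\omega\neq0$, to a subspace of codimension $r$. Its rank is therefore greater than $2c-2r$.

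Apply Lemma~\ref{lem:sub}(ii) with $g_0=\varphi$. By \eqref{eq:near}, it covers all flats in a small enough $\NN$. Sum over dyadic angles, and use \eqref{eq:diam} for angles below $C\sqrt\eps$. For $H\in\NN$ this gives (V1) with $\gamma=1/4$ under (C1), and (V2) with $\gamma=d-2c$ under (C2).

For any flat $H$, we have $\dist((y,\varphi(y)),H)=|g_H(y)|$, where $g_H(y)$ is the displacement from $H$, written in an orthonormal frame normal to $H$. Locally, $g_H$ depends continuously on $H$. Suppose that $H\notin\NN$ contains $x_0$, and let $\vec H$ be its direction space. Then $\nabla g_H(0)$ has rank $r\ge1$, kernel $T_{x_0}\MM\cap\vec H$, and cokernel $\R^D/(T_{x_0}\MM+\vec H)$. So the reduced Hessian is a section of $\II_{x_0}$ of order $r$, and $g_H$ has exponent $s$ at $0$. The same is trivially true if $x_0\notin H$.

The flats outside $\NN$ and within distance $1$ of $\MM$ form a compact set. Hence, for a small $U$,
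\[
\mu\{x\in U:\dist(x,H)\le\eps\}\le C\eps^s\qquad(H\notin\NN).
\]
Under (C1) this implies (V1). Under (C2) it implies (V2), because by \eqref{eq:far} the set in (V2) is empty when $\tau<\tau_0$. Proposition~\ref{pr:red} completes the proof. \qed

\subsection{Proof of Proposition~\ref{pr:gen}}

In both claims about (C1), the kernel is clearly trivial. Suppose that a section of order $r\ge1$, on a subspace $K$, has rank at most $d-2r$. Then $r\le d/2$, and there are $r$-dimensional subspaces $N\subset K$ and $Y\subset\R^c$ with $Q(N,K)\subset Y$. Put $u=2d-3r$ and $w=c-r$. If $d\ne2$, then $u\ge2$. The symmetric products of $N$ and $K$ span a space of dimension $r(u+1)/2>r$. So $Q$ is not injective on symmetric tensors.

For fixed $(N,K,Y)$, the inclusion imposes $wr(u+1)/2$ independent linear conditions on $Q$. The triples form a manifold of dimension $r(u+w)$. The first number exceeds the second exactly when $(w-2)(u-1)>2$, which holds if $w\ge5$. In that case the exceptional maps form a null set.

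Finally, (C2) fails when some $\langle\omega,Q\rangle$, $|\omega|=1$, has corank at least $d-2c$. For fixed $\omega$ this has codimension $\binom{d-2c+1}{2}$. If $d\ge2c+\sqrt{2c}$, this exceeds the dimension $c-1$ of the sphere. \qed

\section{Almost Every Manifold}\label{app:gen}

On a ball of radius $t^{1/(2+\alpha)}$, a $C^{2,\alpha}$ manifold is quadratic up to an error $O(t)$. We first bound the contribution of one such ball. We then show that, after a random perturbation, contributions from different balls do not accumulate near any flat.

\subsection{Quadratic Maps}

Write $\omega Q=\sum_i\omega_iQ_i$. Call $Q:\R^d\times\R^d\to\R^c$ \emph{regular} if:
\begin{enumerate}
\item[(R1)] for each real $\omega\ne0$, the restrictions of the forms $\omega'Q$, $\omega'\in\R^c$, to $\ker\omega Q$ include all symmetric forms on that kernel;
\item[(R2)] there are no nonzero $v\in\mathbb C^d$ and $\omega\in\mathbb C^c$ with $Q(v,v)=0$ and $\omega Q(v,\cdot)=0$.
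\end{enumerate}
Regularity is invariant under linear changes of coordinates, and it implies $\ker Q=0$.

Almost every $Q$ is regular. Indeed, (R1) says that $\omega\mapsto\omega Q$ is transverse to each manifold of symmetric matrices of fixed rank. Since $(\omega,Q)\mapsto\omega Q$ is a submersion for $\omega\ne0$, the parametric transversality theorem applies. The equations in (R2) impose $c+d-1$ independent linear conditions on $Q$, while the projective pairs $(v,\omega)$ have dimension $c+d-2$. So (R2) fails only on a proper closed algebraic set.

\begin{lemma}\label{lem:quad}
Let $Q_0$ be regular. There are $C,\gamma>0$ such that, for all $Q$ near $Q_0$ and all $g(y)=\frac12Q(y,y)+Ay+b$,
\begin{align*}
|\{y\in\R^d:|g|\le\delta,\ |\nabla g|\ge\tau\}|&\le C\delta^{d/2}(\delta/\tau^2)^\gamma&&(2c>d,\ 0<\delta\le\tau^2),\\
|\{|y|\le1:|g|\le\delta\}|&\le C\delta^c\log(2/\delta)&&(2c=d,\ 0<\delta\le1).
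\end{align*}
\end{lemma}

\begin{proof}
\emph{Step 1: a Fourier bound.} Fix $\omega_0\ne0$. Near $(\omega_0,Q_0)$, $\det\omega Q$ is a nonvanishing factor times the determinant of a Schur complement on $\ker\omega_0Q_0$. By (R1), this Schur complement is a submersion as a function of $\omega$. The function $|\det S|^{-3/4}$ is locally integrable on symmetric matrices, as one sees in eigenvalue coordinates. By compactness and homogeneity, uniformly for $Q$ near $Q_0$,
\begin{equation}\label{eq:det}
\int_{S^{c-1}}|\det\omega Q|^{-3/4}d\omega\le C .
\end{equation}
Let $\psi\ge0$ be a smooth bump equal to $1$ on the unit ball, and put
\[
\mathcal I(\xi)=\int e^{i\xi\cdot g(y)}\,\psi\big((y-y_0)/\sigma\big)\,dy .
\]
Majorize the indicator of the unit ball of $\R^c$ by a Schwartz function whose Fourier transform is supported in the unit ball. This gives the first inequality below. The second follows from Parseval's identity and the Fresnel integral.
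\begin{equation}\label{eq:four}
|\{|y-y_0|\le\sigma:|g|\le\delta\}|\le C\delta^c\!\int_{|\xi|\le1/\delta}\!|\mathcal I(\xi)|\,d\xi,
\qquad
|\mathcal I(\xi)|\le C|\det\xi Q|^{-1/2}.
\end{equation}
The constants do not depend on $y_0,\sigma,A,b$. If $2c=d$, take $\sigma=1$, use the trivial bound for $|\xi|\le1$, and integrate in polar coordinates using \eqref{eq:det}. This proves the second assertion.

\emph{Step 2: reduction.} Now let $2c>d$. By parabolic rescaling and summation over dyadic $\tau$, it suffices to show that
\[
S=\{|g|\le\delta,\ 1\le|\nabla g|\le2\}
\]
has measure at most $C\delta^{d/2+\gamma}$ for $\delta\le1$. Translate so that $0\in S$. Then $S$ lies in a fixed closed ball $B$, and $g$ lies in a compact semialgebraic family $\mathcal G$. We may assume that $\delta$ is small.

\emph{Step 3: away from singular zeros.} The complex algebraic set $\{g=0,\ \rank\nabla g<c\}$ is bounded, since an unbounded sequence in it would give, after normalization, a pair violating (R2). It is therefore finite. By B\'ezout's inequality it has at most $N=N(d,c)$ points.

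Put $\Phi_g=|g|^2+\det(\nabla g\nabla g^{\top})$. Let $\eta(\sigma)$ be the supremum of those $\eta\le1$ such that, for every $g\in\mathcal G$, the set $\{y\in B:\Phi_g<\eta\}$ is covered by $N$ open balls of radius $\sigma$. By compactness $\eta(\sigma)>0$. By the Tarski--Seidenberg theorem this function is semialgebraic. Hence $\eta(\sigma)>\sigma^K$ for some $K$ and all small $\sigma$.

Suppose $2\delta^2\le\sigma^K$. On the part of $S$ outside the $N$ balls, $\det(\nabla g\nabla g^\top)\ge\sigma^K/2$. This part is empty if $c>d$. Otherwise, the regular parts of the fibers of $g$ have bounded $(d-c)$-volume in $B$, by the Crofton formula and B\'ezout's inequality. The coarea formula then bounds the measure of this part by $C\sigma^{-K/2}\delta^c$.

\emph{Step 4: near singular zeros.} After doubling the radii, we may center each ball that meets $S$ at a point $y_0\in S$. Fix a large constant $C_1$, and let
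\[
\Omega=\{\omega\in S^{c-1}:|\omega\nabla g(y_0)|\le C_1\sigma\}.
\]
Since $|\nabla g(y_0)|\ge1$, this set has measure at most $C\sigma$. By \eqref{eq:det} and H\"older's inequality, directions in $\Omega$ contribute at most
\[
C\delta^c\int_0^{1/\delta}\lambda^{c-1-d/2}d\lambda\int_\Omega|\det\omega Q|^{-1/2}d\omega\le C\delta^{d/2}\sigma^{1/3}
\]
to the first bound in \eqref{eq:four}. For $\omega\notin\Omega$, the phase $\omega\cdot g$ has gradient at least $\sigma$ on the support of the bump. Integration by parts gives $|\mathcal I(\lambda\omega)|\le C\sigma^d(1+\lambda\sigma^2)^{-c-1}$. These directions contribute at most $C\delta^c\sigma^{d-2c}$. Altogether,
\[
|S|\le C\delta^{d/2}\sigma^{1/3}+C\delta^c\big(\sigma^{d-2c}+\sigma^{-K/2}\big).
\]
Since $c>d/2$, taking $\sigma$ to be a small positive power of $\delta$ finishes the proof.
\end{proof}

\subsection{The Random Perturbation}

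Choose finitely many charts of $\MM_0$, each defined near $[-1,2]^d$, such that the images of $(0,1)^d$ cover $\MM_0$. Let $\DD_j$ be the family of dyadic subcubes of $[0,1)^d$ of side $2^{-j}$. For $J\in\DD_j$, let $\psi_J$ be a rescaled copy of a fixed smooth bump, equal to $1$ on $J$ and supported in the concentric cube $2J$. Let $W_J$ be independent random vectors with a common smooth, compactly supported density on $\R^D$. Put
\begin{equation}\label{eq:probe}
t_j=j^{-2}2^{-j(2+\alpha)},\qquad
\zeta_j=t_j\sum_{J\in\DD_j}\psi_JW_J\qquad(j\ge1).
\end{equation}
In each chart, take $\sum_j\zeta_j$ plus an independent random polynomial map of degree two, cut off outside $[0,1]^d$, with coefficients uniform in a ball. Let $\zeta$ be the sum of these contributions, taken independently over the charts. Since $\|\zeta_j\|_{C^{2,\alpha}}\le Cj^{-2}$, the law of $\zeta$ has compact support.

Fix $f_0$ and let $f=f_0+\zeta$. At each point, the $2$-jet of $f$ has an absolutely continuous law. By Fubini's theorem, almost surely, if $f$ is an embedding then $\II_x$ is regular at almost every $x$.

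In a fixed chart, write $v(J,H,t)=|\{y\in J:\dist(f(y),H)\le t\}|$.

\begin{lemma}\label{lem:rand}
Almost surely there are $j_0$ and $C$ such that, for all $j\ge i\ge j_0$, all $I\in\DD_i$ and all flats $H$,
\[
t_j^{-c}\,v(I,H,t_j)\le C2^{-i}+C\sum_{l=i}^jl^4\,t_l^{-c}\max_{J\in\DD_l,\ J\subset I}v(J,H,Ct_l).
\]
\end{lemma}

\begin{proof}
Condition on everything except the vectors $W_J$ of this chart, and absorb it into $f_0$. Let $f_j=f_0+\sum_{l<j}\zeta_l$, and let $\mathcal A_j$ be the $\sigma$-algebra generated by the vectors of levels $l<j$. Then $|f-f_j|\le C_0t_j$.

Given $\mathcal A_j$, and for $y\in J\in\DD_j$, the vector $f(y)$ is the sum of $t_jW_J$ and an independent vector. So it has a smooth conditional density $u_j(y,\cdot)$. This density is supported within $C_0t_j$ of $f_j(y)$, is bounded by $Ct_j^{-D}$, and has gradient bounded by $Ct_j^{-D-1}$. Define
\[
X_j(I,H)=\int_I\int_Hu_j(y,z)\,dz\,dy ,
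\]
where $dz$ is $d$-dimensional volume. This is a martingale in $j$. For $J\in\DD_j$, both $X_j(J,H)$ and $X_{j+1}(J,H)$ are bounded by the $\mathcal A_j$-measurable quantity
\[
b_j(J,H)=Ct_j^{-c}\,|\{y\in J:\dist(f_j(y),H)\le C_0t_j\}| .
\]

Given $\mathcal A_j$, the variable $X_{j+1}(J,H)$ depends only on those $W_{J'}$ with $J'\in\DD_j$ touching $J$. So $\DD_j$ splits into $3^d$ classes within which these variables are conditionally independent. For a sum $Y$ of independent variables in $[0,b]$, and $0<\eta\le1$, the Chernoff bound with parameter $\eta/b$ gives
\[
\PP[Y>(1+\eta)\E Y+bs/\eta]\le e^{-s}.
\]
Take $\eta=j^{-2}$ and $s=j^2$. For fixed $H$ and a fixed dyadic cube $I$ of generation at most $j$, with probability at least $1-3^de^{-j^2}$,
\[
X_{j+1}(I,H)\le(1+j^{-2})X_j(I,H)+3^dj^4\max_{J\in\DD_j,\ J\subset I}b_j(J,H).
\]

Only flats meeting a fixed large ball matter. On this compact set, $X_j$ and $X_{j+1}$ are $2^{Cj}$-Lipschitz in $H$. So there is a net of $2^{Cj}$ flats that approximates them within $2^{-j}$, and approximates $\dist(\cdot,H)$ on the ball within $t_j$. Apply a union bound over the net and the cubes $I$, and then the Borel--Cantelli lemma. Almost surely, for all large $j$, all such $I$ and \emph{all} $H$,
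\[
X_{j+1}(I,H)\le(1+j^{-2})X_j(I,H)+C2^{-j}+Cj^4t_j^{-c}\max_{J\in\DD_j,\ J\subset I}v(J,H,Ct_j).
\]
Iterate this from $X_i(I,H)\le b_i(I,H)$, using $\prod_j(1+j^{-2})<\infty$. It follows that $X_j(I,H)$ is at most the right side in the statement.

Finally, if $\dist(f(y),H)\le t_j$, then all the mass of $u_j(y,\cdot)$ lies within $(2C_0+1)t_j$ of $H$. Therefore
\[
v(I,H,t_j)\le\int_{z\perp H,\ |z|\le(2C_0+1)t_j}X_j(I,H+z)\,dz .
\]
Translating $H$ by such a $z$ only enlarges the constant in $v(J,H,Ct_l)$ for $l\le j$. The lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Fix an embedding $f$ for which Lemma~\ref{lem:rand} holds in every chart and $\II$ is regular almost everywhere. Let $x_0$ be a point with regular $\II_{x_0}$, and work in a chart whose open unit cube covers it. There $\mu$ is comparable to Lebesgue measure. Note that $t_j\asymp t_{j+1}$.

\medskip\noindent{\bf The case $2c<d$}.
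Since $\alpha c<1$, we can fix $0<\gamma<\min\{1,\,d-(2+\alpha)c\}$. We claim that
\[
v(I,H,\eps)\le C2^{-i\gamma}\eps^c\qquad(I\in\DD_i,\ i\ge j_0).
\]
For $\eps>t_i$, this follows from $|I|=2^{-id}$. For $\eps\le t_i$, apply Lemma~\ref{lem:rand} with the last $j$ such that $t_j\ge\eps$, and use $v(J,H,\cdot)\le2^{-ld}$. By \eqref{eq:diam}, the set $\{x\in U:a(x,H)\le\tau\}$ is covered by boundedly many dyadic cubes of side comparable to $\tau$. Hence (V2) holds at $x_0$, and Proposition~\ref{pr:red} gives (b).

\medskip\noindent{\bf The case $2c>d$}.
We first show that there are a neighborhood $U$ of $x_0$ and $0<\gamma<1/2$ such that
\begin{equation}\label{eq:ball}
\mu\{x\in U\cap B:\dist(x,H)\le t,\ a(x,H)\ge\tau\}\le Ct^{d/2}(t/\tau^2)^\gamma
\end{equation}
for all $H$, all small $t$, all $0<\tau\le1$, and all balls $B$ of radius $t^{1/(2+\alpha)}$.

Let $H\in\NN$. On $B$, the map $g$ of \eqref{eq:near} differs from its second-order Taylor polynomial by $O(t)$, and their gradients differ by $O(\sqrt t)$. For $\tau\ge C\sqrt t$, Lemma~\ref{lem:quad} gives \eqref{eq:ball}. Smaller angles add at most $Ct^{d/2}$, by \eqref{eq:diam}.

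Let $H\notin\NN$, and suppose that the set is nonempty. By \eqref{eq:far}, some component of the displacement from $H$ has a directional derivative bounded below throughout $B$. The volume is then at most $Ct^{1+(d-1)/(2+\alpha)}$. This exponent exceeds $d/2$ because $\alpha(d-2)<2$. This proves \eqref{eq:ball}.

Now take a smaller neighborhood $U'$ of $x_0$, with closure in $U$. For small $\eps\le\tau^2$, consider
\[
S=\{x\in U':\dist(x,H)\le\eps,\ \tau\le a(x,H)\le2\tau\}.
\]
By \eqref{eq:diam}, it has diameter at most $C\tau$. We claim that
\begin{equation}\label{eq:shell}
\mu(S)\le C\eps^{d/2}(\eps/\tau^2)^{\gamma/2}.
\end{equation}
If $\tau\le\eps^{1/(2+\alpha)}$, this follows from \eqref{eq:ball} on boundedly many balls.

Suppose $\tau>\eps^{1/(2+\alpha)}$. The function $a(\cdot,H)$ is Lipschitz, uniformly in $H$. So $S$ is covered by the images of boundedly many cubes $I\in\DD_i$, with $i\ge j_0$ and $2^{-i}\asymp\tau$, such that $f(I)\subset U$ and $a(\cdot,H)\ge\tau/2$ on $f(I)$. There are two possibilities.
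\begin{itemize}
\item If $t_i<\eps$, then $f(I)$ is covered by $Ci^d$ balls of radius $\eps^{1/(2+\alpha)}$. Apply \eqref{eq:ball} to each.
\item If $t_i\ge\eps$, apply Lemma~\ref{lem:rand} with the last $j$ such that $t_j\ge\eps$. By \eqref{eq:ball} with $t=Cl^2t_l$, the $l$-th term of the sum is at most $Cl^Ct_l^{d/2+\gamma-c}\tau^{-2\gamma}$. Since $d/2+\gamma<c$, this bound is largest at $l=j$.
\end{itemize}
The indices $i$ and $j$ are $O(\log(1/\eps))$. In both cases, therefore,
\[
\mu(S)\le C\eps^c+C\log^C(1/\eps)\,\eps^{d/2}(\eps/\tau^2)^\gamma .
\]
In the present range $\eps/\tau^2\le\eps^{\alpha/(2+\alpha)}$, so halving $\gamma$ absorbs the logarithm. The term $\eps^c$ is absorbed because $c\ge(d+1)/2$. This proves \eqref{eq:shell}. Summing over dyadic angles gives (V1) at $x_0$, and Proposition~\ref{pr:red} gives (a).

\medskip\noindent{\bf The case $2c=d$}.
Repeat the proof of \eqref{eq:ball} using the second part of Lemma~\ref{lem:quad}. It gives
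\[
\mu\{x\in U\cap B:\dist(x,H)\le t\}\le Ct^c\log(2/t).
\]
Choose $x_0$ with $p(x_0)>0$, and fix a small dyadic cube $I$ with $x_0\in f(I)\subset U$. Lemma~\ref{lem:rand} now yields $v(I,H,\eps)\le C\eps^c\log^C(1/\eps)$ for all $H$ and small $\eps$. Since $2/c=4/d$, part (c) follows from \eqref{eq:lower}, applied to $f(I)$, and \eqref{eq:upper}. \qed

\end{document}
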